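\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\proba}{{\mathbb P}}
\newcommand{\X}{{\mathcal X}}
\newcommand{\K}{{\mathcal K}}
\newcommand{\Pp}{{\mathcal P}}
\newcommand{\lip}{\textup{Lip}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tK}{\widetilde K}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{{\bf Gaussian bounds from a variance inequality,\\
with applications to interval maps\\ with an indifferent fixed point}}
\author{Claude}
\date{Autonomous unpublished manuscript}
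\maketitle

\begin{abstract}
Intermittent interval maps with parameter $0<\alpha<1/2$ satisfy a variance
inequality for componentwise Lipschitz observables, but not the Gaussian
concentration inequality. We show that, for any random vector in $[0,1]^n$, the
variance inequality alone implies Gaussian bounds up to logarithms. They hold for
observables that are sums of Lipschitz terms in at most $k$ variables, with
prescribed bounds on the Lipschitz constants of the terms. If $\sigma^2$ is the
resulting variance bound, the expected maximum of $N$ such centered observables is
at most $C\sigma(\log n)^2\sqrt{\log 2N}$, where $C$ depends on $k$ and on the
constant in the variance inequality. Outside a single small set, all these
observables have Gaussian tails at the scale $\sigma(\log n)^2$. Some logarithmic
loss is necessary, and the result fails for general componentwise Lipschitz
observables. The method also shows that a centered random vector $X$ in $\R^m$,
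whose convex $1$-Lipschitz functions have variance at most $\sigma^2$, satisfies
$\E\|X\|\le C\sigma\sqrt{\log 2m}\,\E\|G\|$ for every norm, with $G$ standard
Gaussian and $C$ universal. This order is sharp, and no log-concavity is assumed.

\bigskip

\noindent {\bf key-words}: Devroye inequality, Gaussian concentration, maximal
inequality, mutual information, convex order, intermittency, shadowing.
\end{abstract}

\tableofcontents

\section{Introduction}

In statistics a concentration inequality is seldom applied to one observable fixed
in advance. A model is selected, or a risk is minimized, after the data have been
seen, and one has to control many observables at once. A Gaussian concentration
inequality does this automatically: the maximum of $N$ centered observables with
fluctuations of size $\sigma$ is at most of order $\sigma\sqrt{\log N}$. For sums
of $n$ bounded terms, this allows $N$ to be exponentially large in $n$.

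For dynamical systems, the Gaussian inequality was proved by Collet, Mart\'{\i}nez
and Schmitt \cite{cms} for expanding maps of the interval, and by Chazottes and
Gou\"ezel \cite{cg} for Young towers with exponential tails. A weaker property is
the variance inequality, or Devroye inequality, studied in \cite{ccs1,ccs2} and, for
Markov processes, in \cite{cr}. Chazottes, Collet, Redig and Verbitskiy \cite{ccrv}
proved it for maps with an indifferent fixed point when $\alpha<4-\sqrt{15}$. They
also pointed out that the Gaussian inequality is false for these maps. The range
was extended to $\alpha<1/2$ in \cite{cg}, with optimal polynomial tails, and
slower mixing was treated in \cite{gm}.

These inequalities seem much less useful for large families. With a moment of
order $Q$, the union bound gives $\sigma N^{1/Q}$. An elementary argument, recalled
in Section \ref{setting}, improves this to $\sigma\log N$, which says nothing about
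sums of $n$ bounded terms once $N$ exceeds $e^{\sqrt n}$. So one would like to know
how much of the Gaussian theory is really lost when only the variance inequality is
available.

We show that very little is lost for {\em observables of bounded order}. These are
sums of Lipschitz terms, each depending on at most $k$ variables, with bounds on
the Lipschitz constants of the terms that are common to the whole family. They
include weighted Birkhoff sums, U-statistics and empirical risks. For a mixture of
such observables, the Gaussian inequality holds, up to logarithms, once the
expectation and the logarithm are interchanged (Theorem \ref{main}). This gives the
order $\sqrt{\log N}$ for maxima, and a bound on selection bias by mutual
information of the kind obtained in \cite{rz,xr} under sub-Gaussian assumptions. It
also shows that the polynomial tails come from one exceptional set, the same for
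all observables in the class (Theorem \ref{oneset}). The loss is a factor
$(k\log(nq))^2$, where $q$ is a covering number of the compact state space; on the
interval it is of order $(k\log n)^2$. No mixing, stationarity, coupling or tower
is assumed. Two examples show that $\log N$ cannot be improved for general
observables, and that a loss of $\sqrt{\log n}$ is unavoidable for sums.

In the Euclidean setting the same idea gives a sharp result (Theorem \ref{euclid}).
A centered random vector in $\R^m$ whose convex $1$-Lipschitz functions have
bounded variance is dominated by $C\sqrt{\log 2m}$ times a standard Gaussian
vector, on convex $1$-Lipschitz test functions and up to a bounded additive error.
For norms of isotropic log-concave vectors such a comparison is due to Eldan and
Lehec \cite{el}, with a factor that is now known to be bounded. A version for
convex functions of log-concave vectors and their sums was recently given by
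Brazitikos \cite{br}. For sub-Gaussian vectors there is a comparison without loss,
see van Handel \cite{vh}. Our hypothesis allows discrete laws and heavy tails, and
it covers every measure with a Poincar\'e inequality.

The proofs perturb a maximum by Gaussian noise and apply the variance inequality
for each value of the noise. It follows that the maximizing observable, once
averaged over the noise, depends little on the data. It can then be replaced by a
smaller one, and the operation is repeated. The closest precedent we know for the
passage from $\log N$ to $\sqrt{\log N}$ is the theorem of Arora, Rao and Vazirani
\cite{arv}, in the form given by Naor, Rabani and Sinclair \cite{nrs}. There $N$
counts the atoms of the measure, whereas here the measure is arbitrary and $N$
counts observables. That a small variance forces many different near-maximizers is
a theme of Chatterjee's work \cite{ch}. Our estimate of the cost of the noise uses
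a Poisson version of Maurey's sampling argument \cite{pi}.

Section \ref{setting} describes the setting and the maps. The results are stated in
Section \ref{results} and applied in Section \ref{applications} to conditional
equidistribution, shadowing and empirical risks. Section \ref{proofs} proves the
two main inequalities. The Appendix contains an elementary lemma and the examples.

\section{The setting}\label{setting}

\subsection{The variance inequality}

Let $(\X,d)$ be a compact metric space, let $n\ge2$, and let $X=(X_1,\ldots,X_n)$
be a random element of $\X^n$. For $K:\X^n\to\R$, let $\lip_j(K)$ be the supremum,
over all values of the other variables, of the Lipschitz constant of $K$ in its
$j$-th variable. We say that $X$ satisfies the {\em variance inequality} with
constant $D>0$ if
\begin{equation}\label{devroye}
\var K(X)\le D\sum_{j=1}^n\lip_j(K)^2
\end{equation}
for every $K$ for which the right-hand side is finite. We write
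$$
\tK=K(X)-\E K(X).
$$

The bounds $\lip_j(K)\le L_j$ are preserved by adding constants and by taking
finite-valued suprema. Suppose that $K_1,\ldots,K_N$ satisfy them, and put
$\sigma^2=D\sum_jL_j^2$. If $U,U'$ have variance at most $\sigma^2$, then
$$
\E\max(U,U')\le\max(\E U,\E U')+\tfrac12\E|(U-\E U)-(U'-\E U')|
\le\max(\E U,\E U')+\sigma .
$$
Splitting the family in halves repeatedly, we get
\begin{equation}\label{dyadic}
\E\max_{i\le N}\tK_i\le\sigma\lceil\log_2N\rceil .
\end{equation}

\subsection{The map}\label{themap}

Our guiding example is
$$
T(x)=x+2^\alpha x^{1+\alpha}\ \ \textup{on }[0,1/2[,\qquad
T(x)=2x-1\ \ \textup{on }[1/2,1],
$$
with $0<\alpha<1/2$. It preserves a probability measure $\mu$ whose density is
bounded below by a positive constant. Put $x_1=1/2$ and let $x_{i+1}$ be the
preimage of $x_i$ in $[0,1/2[$. Then $x_i$ is of order $i^{-1/\alpha}$; see
\cite{lsv}. If $x$ has law $\mu$, the vector $(x,Tx,\ldots,T^{n-1}x)$ satisfies
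\eqref{devroye} with a constant $D=D(\alpha)$ independent of $n$. This is proved
in \cite{ccrv} for $\alpha<4-\sqrt{15}$ and in \cite{cg} for all $\alpha<1/2$.

\subsection{Observables of bounded order}

Fix $k\ge1$ and non-negative weights $w=(w_I)$, not all zero, indexed by the sets
$I\subset\{1,\ldots,n\}$ with $1\le|I|\le k$. Let $\K(w)$ be the class of
observables
$$
K(z)=\sum_Iw_I\,u_I(z_I),\qquad z_I=(z_j)_{j\in I},
$$
where each $u_I:\X^I\to\R$ is $1$-Lipschitz in each of its variables. Put
\begin{equation}\label{params}
L_j=\sum_{I\ni j}w_I,\qquad \sigma^2=D\sum_{j=1}^nL_j^2,\qquad \Lambda=k\log(nq),
\end{equation}
where $q$ is the smallest number of closed balls of radius $\sqrt{D/n}$ that cover
$\X$. Every $K\in\K(w)$ has $\lip_j(K)\le L_j$, hence variance at most $\sigma^2$.

For $k=1$ and unit weights, $\K(w)$ consists of all sums $\sum_ju_j(z_j)$ of
$1$-Lipschitz functions, and $\sigma^2=Dn$. For $k=2$ and $w_I=1/n$, it contains
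weighted U-statistics, and $\sigma^2\le Dn$. If $\X=[0,1]$, we have
$q\le1+\sqrt{n/D}$; when $D\ge1$ we have $q\le n$ and $\Lambda\le2k\log n$.

\section{Gaussian bounds}\label{results}

In this section and in Section \ref{proofs}, $C$ and $c$ are positive universal
constants whose values may change from line to line. For probability measures we
write $\KL(p|p')=\int\log(dp/dp')\,dp$, with the value $+\infty$ if $p$ is not
absolutely continuous with respect to $p'$. We use the Gibbs variational formula
\cite{blm}
\begin{equation}\label{gibbs}
\log\int e^f\,dp'=\sup_p\Big(\int f\,dp-\KL(p|p')\Big).
\end{equation}

\begin{theorem}\label{main}
Let $X$ satisfy \eqref{devroye}, and let $\sigma,\Lambda$ be given by
\eqref{params}. For all $K_1,\ldots,K_N\in\K(w)$, every probability vector
$(\pi_1,\ldots,\pi_N)$ and every $\beta>0$,
\begin{equation}\label{mainineq}
\E\log\sum_{i=1}^N\pi_i\,e^{\beta\tK_i}\le C\big(1+\beta^2\sigma^2\Lambda^4\big).
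\end{equation}
\end{theorem}

\begin{remark}\label{notgaussian}
The Gaussian concentration inequality would bound the same expression with
$\log\E$ in place of $\E\log$. For the map $T$ this is impossible, even with the
factor $\Lambda^4$. Indeed, the set $A_n=[0,x_{2n}]$ satisfies
$\log(1/\mu(A_n))=O(\log n)$, and its first $n$ images lie in $[0,x_n]$. For
$K(z)=-\sum_jz_j$ and $\beta=n^{-1/2}$, it follows that $\log\E e^{\beta\tK}$
grows at least like $\sqrt n$. The right-hand side of \eqref{mainineq} is
$O((\log n)^4)$.
\end{remark}

Let $J$ be a random index in $\{1,\ldots,N\}$, which may depend on $X$. Let $\pi$
be its law and $p(X)$ its conditional law given $X$. The mutual information
$\mathcal I(J;X)=\E\KL(p(X)|\pi)$ is at most the entropy of $J$, hence at most
$\log N$.

\begin{corollary}\label{maximal}
Under the assumptions of Theorem \ref{main}, every random index $J$ satisfies
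\begin{equation}\label{info}
\E\tK_J\le C\sigma\Lambda^2\sqrt{1+\mathcal I(J;X)} .
\end{equation}
In particular,
\begin{equation}\label{max}
\E\max_{i\le N}|\tK_i|\le C\sigma\Lambda^2\sqrt{\log 2N}.
\end{equation}
\end{corollary}

\begin{proof}
Apply \eqref{gibbs} with $p=p(X)$ and $p'=\pi$, and take expectations. This gives
$\beta\,\E\tK_J\le\mathcal I(J;X)+C(1+\beta^2\sigma^2\Lambda^4)$. Choose
$\beta=\sqrt{1+\mathcal I(J;X)}/(\sigma\Lambda^2)$. For \eqref{max}, let $J$ select
the largest of the $2N$ variables $\pm\tK_i$.
\end{proof}

Chebyshev's inequality bounds $\proba(|\tK|>t)$ by $\sigma^2/t^2$, on an event that
depends on $K$. The next theorem says that one event of comparable probability
accounts for the heavy tails of the entire class.

\begin{theorem}\label{oneset}
Let $X$ satisfy \eqref{devroye}, and let $t_0\ge C\sigma\Lambda^2$. There is a
Borel set $B\subset\X^n$ with $\proba(X\in B)\le6\sigma^2/t_0^2$ such that
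$$
\proba\big(|\tK|>t,\ X\notin B\big)\le\exp\Big(-\frac{c\,t^2}{\sigma^2\Lambda^4}\Big)
$$
for all $K\in\K(w)$ and all $t\ge t_0$.
\end{theorem}

\begin{proof}
Let $C_1$ be the constant in \eqref{max}, and take $t_0\ge4C_1\sigma\Lambda^2$.
For $t\ge t_0$ put $y=t^2/(2C_1\sigma\Lambda^2)^2\ge4$ and
$N=\lfloor e^y/2\rfloor\ge e^{y/2}$. Choose $K_1,K_2,\ldots$ in $\K(w)$, for as
long as possible, so that the part of $\{|\tK_i|>t\}$ not covered by the earlier
events has probability greater than $1/N$. The procedure stops after fewer than $N$
steps. The union of the chosen events has the form $\{X\in B_t\}$, and
$$
\proba(|\tK|>t,\ X\notin B_t)\le1/N\le e^{-y/2}\qquad\textup{for all }K\in\K(w).
$$
If at least one observable was chosen, $\max_i|\tK_i|$ has mean at most $t/2$ by
\eqref{max}, and variance at most $\sigma^2$ by \eqref{devroye}. Hence
$\proba(X\in B_t)\le4\sigma^2/t^2$. Take $B=\bigcup_{j\ge0}B_{2^jt_0}$, and for a
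given $t$ use the value $2^jt_0$ that lies in $]t/2,t]$.
\end{proof}

We now state the Euclidean result. Here $G$ is a standard Gaussian vector in
$\R^m$, and Lipschitz constants refer to the Euclidean norm $|\cdot|$.

\begin{theorem}\label{euclid}
Let $X$ be a centered, square integrable random vector in $\R^m$ such that
$\var\Phi(X)\le\sigma^2$ for every convex $1$-Lipschitz function $\Phi$. Then, for
every convex $L$-Lipschitz function $\Phi$ and every integer $\nu\ge0$,
\begin{equation}\label{convex}
\E\Phi(X)\le\E\Phi\big(4\sigma\sqrt\nu\,G\big)+\sigma L\big(5+2^{-\nu}\sqrt m\big).
\end{equation}
Consequently, for every norm on $\R^m$,
\begin{equation}\label{norms}
\E\|X\|\le C\sigma\sqrt{\log2m}\ \E\|G\| .
\end{equation}
\end{theorem}

Isotropic log-concave vectors have a bounded Poincar\'e constant (see \cite{bkl}),
so they satisfy the hypothesis with a universal $\sigma$. Under \eqref{devroye},
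the hypothesis also holds for $F(X)-\E F(X)$, with $\sigma^2=D\sum_jL_j^2$,
whenever $F:\X^n\to\R^m$ is $L_j$-Lipschitz in its $j$-th variable.

The following proposition, proved in the Appendix, marks the limits of these
results.

\begin{proposition}\label{examples}
\begin{enumerate}
\item[(i)] For infinitely many $n$, there are a random vector in $\{0,1\}^n$
satisfying \eqref{devroye} with a universal constant, and $N=2^{\sqrt n}$
observables with $\lip_j(K_i)\le1$ for all $i,j$, such that
$\E\max_i\tK_i\ge c\sqrt n\,\log N$.
\item[(ii)] For infinitely many $n$, there are a random vector in $[0,1]^n$
satisfying \eqref{devroye} with $D=1$, and $N\le n$ observables of the form
$\sum_j\pm z_j$, such that
$\E\max_i|\tK_i|\ge c\sqrt{n\log n}\,\sqrt{\log2N}$.
\item[(iii)] The factor $\sqrt{\log2m}$ in \eqref{norms} is of optimal order.
\end{enumerate}
\end{proposition}

Thus \eqref{dyadic} is sharp for general observables. The best exponent of
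$\Lambda$ in \eqref{max} lies between $1/2$ and $2$, and we do not determine it.
The vectors in (i) and (ii) are not claimed to be stationary.

\section{Some applications}\label{applications}

We return to the map of Section \ref{themap}, with $0<\alpha<1/2$, $n\ge2$ and,
without loss of generality, $D\ge1$. In this section $C$ depends only on $D$. The
proofs use nothing but \eqref{devroye} and the invariance of $\mu$, so they apply
to any stationary process in $[0,1]$ that satisfies the variance inequality. For
the particular map $T$, we do not claim that the logarithmic factors are needed.

\subsection{Conditional equidistribution}

Let $\kappa(\mu_1,\mu_2)=\sup_u\int u\,d(\mu_1-\mu_2)$ be the Kantorovich distance,
the supremum being over $1$-Lipschitz functions on $[0,1]$. Write $\mu_A$ for $\mu$
conditioned on $A$. As in Marton's transport inequality \cite{ma}, Gaussian
concentration would bound the time average of $\kappa(T^j_*\mu_A,\mu)$ by a
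multiple of $\sqrt{\log(1/\mu(A))/n}$. This fails for the sets $A_n$ of Remark
\ref{notgaussian}. Up to logarithms, it remains true on average over any finite
partition, however irregular.

\begin{theorem}
Let $\mathcal A$ be a finite partition of $[0,1]$ into Borel sets of positive
measure, with entropy $H=-\sum_{A}\mu(A)\log\mu(A)$. Then
$$
\sum_{A\in\mathcal A}\mu(A)\,\frac1n\sum_{j=0}^{n-1}\kappa(T^j_*\mu_A,\mu)
\le C(\log n)^2\sqrt{\frac{1+H}{n}} .
$$
\end{theorem}

\begin{proof}
Let $u_{A,j}$ attain the supremum defining $\kappa(T^j_*\mu_A,\mu)$, and put
$K_A(z)=\frac1n\sum_ju_{A,j}(z_{j+1})$. If $J$ is the atom containing the initial
point, the left-hand side equals $\E\tK_J$. Apply \eqref{info} with $k=1$ and
$\sigma^2=D/n$.
\end{proof}

\subsection{Shadowing by a list of sequences}

It is shown in \cite{ccrv} that most orbits are well shadowed by orbits starting
in a given set of positive measure. In the opposite direction, a short list of
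sequences does hardly better than the best constant sequence. For a finite set
$\mathcal Y\subset[0,1]^n$, put
$$
\mathcal Z_{\mathcal Y}(x)=\min_{y\in\mathcal Y}\frac1n\sum_{j=1}^n|T^{j-1}(x)-y_j|,
\qquad \rho=\min_{a\in[0,1]}\int|x-a|\,d\mu(x).
$$

\begin{theorem}
If $\mathcal Y$ has $N$ elements, then for all $t>0$
$$
\mu\Big(\mathcal Z_{\mathcal Y}\le\rho-C(\log n)^2\sqrt{\frac{\log2N}{n}}-t\Big)
\le\frac{D}{nt^2}.
$$
\end{theorem}

\begin{proof}
The observables $K_y(z)=\frac1n\sum_j|z_j-y_j|$ have mean at least $\rho$, so
$\mathcal Z_{\mathcal Y}\ge\rho-\max_y|\tK_y|$. The mean of this maximum is bounded
by \eqref{max}, and its variance is at most $D/n$.
\end{proof}

\subsection{Empirical risks}

Let $\mathcal U$ be a class of functions on $[0,1]^k$ that are $1$-Lipschitz in each
variable, for instance the losses of a family of predictors using $k-1$ past
values. Suppose that $\mathcal U$ has a subset of cardinality $N$ which is
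$\eps$-dense for the uniform norm. Put
$$
R_nu(x)=\frac1n\sum_{j=0}^{n-1}u\big(T^j(x),\ldots,T^{j+k-1}(x)\big).
$$

\begin{theorem}
Under these assumptions,
$$
\int\sup_{u\in\mathcal U}\Big|R_nu-\int R_nu\,d\mu\Big|\,d\mu
\le2\eps+Ck^3\big(\log(n+k)\big)^2\sqrt{\frac{\log2N}{n}} .
$$
\end{theorem}

\begin{proof}
Passing to the $\eps$-dense subset costs $2\eps$. Use orbit segments of length
$n+k-1$, with $w_I=1/n$ on the $n$ intervals of length $k$ and $w_I=0$ otherwise.
Then $L_j\le k/n$ and $\sum_jL_j=k$, so $\sigma^2\le Dk^2/n$. Now apply
\eqref{max}.
\end{proof}

For fixed $k$ and a class with $p$ parameters, meaning that one can take
$\log N=O(p\log(1/\eps))$, the bound is $\sqrt{p/n}$ up to logarithms, as for
independent samples. Inequality \eqref{dyadic} only gives $p/\sqrt n$.

\section{Proof of Theorems \ref{main} and \ref{euclid}}\label{proofs}

\subsection{Averaging over a Gaussian perturbation}

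Both proofs use the following two facts at every step.

\begin{lemma}\label{bessel}
\begin{enumerate}
\item[(a)] Let $Z$ be a random vector and $G$ an independent standard Gaussian
vector. Let $U(Z,G)$ be square integrable, and put $v(z)=\E[G\,U(z,G)]$. Then
$$
\E|v(Z)-\E v(Z)|^2\le\sup_g\var U(Z,g).
$$
\item[(b)] If $Y$ is square integrable and $\proba(Y\le\eta)\ge3/4$, then
$\E Y\le\eta+\frac54\sqrt{\var Y}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The coordinates of $G$ are orthonormal in $L^2$. Apply Bessel's inequality to
$g\mapsto U(z,g)-\E U(Z,g)$ and integrate over $z$ to get (a). For (b), if
$\E Y>\eta$ then $\var Y\ge\frac34(\E Y-\eta)^2$.
\end{proof}

\subsection{The Euclidean case}

We prove Theorem \ref{euclid}. We may assume $\sigma>0$, and we put $s=4\sigma$.

\begin{lemma}\label{euclidstep}
Let $\Phi$ be convex and $r$-Lipschitz, with $r>0$. There is a convex
$(r/2)$-Lipschitz function $\Phi'$ such that
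$$
\E\Phi(X)\le\E\Phi'(X)+\tfrac52\sigma r
\qquad\textup{and}\qquad
\E\Phi'(\sqrt t\,G)\le\E\Phi(\sqrt{t+s^2}\,G)\quad\textup{for all }t\ge0 .
$$
\end{lemma}

\begin{proof}
The function $\Psi(x)=\E\Phi(x+sG)$ is smooth, convex and $r$-Lipschitz, and
$\Psi\ge\Phi$. Its gradient is $\nabla\Psi(x)=s^{-1}\E[G\,\Phi(x+sG)]$. Put
$v=\E\nabla\Psi(X)$. Each function $\Phi(\cdot+sg)$ is convex and $r$-Lipschitz, so
Lemma \ref{bessel}(a) gives
$$
\E|\nabla\Psi(X)-v|^2\le\sigma^2r^2/s^2=r^2/16 .
$$
Hence $A=\{x:|\nabla\Psi(x)-v|\le r/2\}$ satisfies $\proba(X\in A)\ge3/4$. Define
$$
\Psi_1(x)=\sup_{y\in A}\big(\Psi(y)+\langle\nabla\Psi(y),x-y\rangle\big),
\qquad \Phi'(x)=\Psi_1(x)-\langle v,x\rangle .
$$
Both functions are convex, $\Psi_1$ is $r$-Lipschitz, and $\Phi'$ is
$(r/2)$-Lipschitz. Moreover $\Psi_1\le\Psi$, with equality on $A$. The variable
$\Psi(X)-\Psi_1(X)$ has standard deviation at most $2\sigma r$ and vanishes with
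probability at least $3/4$. By Lemma \ref{bessel}(b), and because $X$ is centered,
$$
\E\Phi(X)\le\E\Psi(X)\le\E\Psi_1(X)+\tfrac52\sigma r=\E\Phi'(X)+\tfrac52\sigma r .
$$
Finally,
$\E\Phi'(\sqrt t\,G)=\E\Psi_1(\sqrt t\,G)\le\E\Psi(\sqrt t\,G)
=\E\Phi(\sqrt{t+s^2}\,G)$.
\end{proof}

Applying the lemma $\nu$ times, we obtain a $(2^{-\nu}L)$-Lipschitz function
$\Phi_\nu$ with
$$
\E\Phi(X)\le\E\Phi_\nu(X)+5\sigma L,\qquad \Phi_\nu(0)\le\E\Phi(s\sqrt\nu\,G).
$$
Each coordinate of $X$ has variance at most $\sigma^2$, so
$\E\Phi_\nu(X)\le\Phi_\nu(0)+2^{-\nu}L\sigma\sqrt m$. This proves \eqref{convex}.

The Lipschitz constant $L$ of a norm is the maximum of $|y|$ over the dual unit
ball. For such $y$ we have $\E\|G\|\ge\E|\langle y,G\rangle|=\sqrt{2/\pi}\,|y|$, so
$L\le\sqrt{\pi/2}\,\E\|G\|$. The choice $\nu=\lceil\frac12\log_2m\rceil$ now gives
\eqref{norms}. \qed

\subsection{Reduction to linear forms with bounded coefficients}

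The rest of the section proves Theorem \ref{main}. We may assume that all the
$\pi_i$ are positive.

\medskip

\noindent{\em Discretization.} Let $\X_0$ be the set of centers of $q$ balls of
radius $\delta=\sqrt{D/n}$ covering $\X$. Let $Y_j\in\X_0$ be a nearest point to
$X_j$, with ties broken in a fixed order. If $\lip_j(K)\le rL_j$ for all $j$, then
by the Cauchy--Schwarz inequality
\begin{equation}\label{round}
|K(X)-K(Y)|\le r\delta\sum_jL_j\le r\sigma .
\end{equation}
Replacing $X$ by $Y$ therefore changes each $\tK_i$ by at most $2\sigma$. A
function $F$ on $\X_0^n$ with $\lip_j(F)\le rL_j$ for all $j$ extends to $\X^n$,
with the same bounds, by the formula
$z\mapsto\min_y\big(F(y)+r\sum_jL_jd(z_j,y_j)\big)$. Thus \eqref{devroye} and
\eqref{round} give
\begin{equation}\label{vary}
\var F(Y)\le4\sigma^2r^2 .
\end{equation}

\noindent{\em Coordinates.} To a family $u=(u_I)$ of arbitrary functions
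$u_I:\X_0^I\to\R$, associate the vector $\partial u$ of all difference quotients
$$
\frac{u_I(y)-u_I(y')}{d(y_j,y'_j)},
$$
where $j\in I$ and $y,y'\in\X_0^I$ differ exactly in the coordinate $j$. Their
number is at most $\sum_{h=1}^k h\binom nh q^{h+1}\le2q(nq)^k\le(nq)^{2k}$. After
adding zero coordinates, $\partial$ is a linear map onto a subspace $V$ of $\R^M$,
where
$$
M=(nq)^{2k},\qquad \log M=2\Lambda .
$$
The kernel of $\partial$ consists of the families of constant functions. So there
is a centered random vector $Z^0\in V$, which is a function of $Y$, such that
$$
\langle\partial u,Z^0\rangle=\sum_Iw_I\big(u_I(Y_I)-\E u_I(Y_I)\big)
\qquad\textup{for all }u .
$$
Each $K_i$ corresponds in this way to a vector $a^i\in V$ with
$\|a^i\|_\infty\le1$.

Call a function $\Phi:V\to\R$ {\em $r$-admissible} if it is a supremum of affine
functions whose slopes $a$ satisfy $a\in V$ and $\|a\|_\infty\le r$. For such
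$\Phi$, the variable $\Phi(Z^0)$ is a function of $Y$ with componentwise Lipschitz
constants at most $rL_j$. Hence \eqref{vary} applies to it.

\medskip

\noindent{\em Symmetrization.} Let $Z=Z^0-Z^1$, where $Z^1$ is an independent copy
of $Z^0$. This vector is bounded and symmetric. Admissibility is preserved by
translations and by $z\mapsto-z$. The Efron--Stein inequality \cite{blm} for the
pair $(Z^0,Z^1)$ therefore gives
\begin{equation}\label{V}
\var\Phi(Z)\le\tau^2r^2\quad\textup{for every $r$-admissible $\Phi$, where }
\tau=3\sigma .
\end{equation}
By Jensen's inequality, replacing $Z^0$ by $Z$ can only increase the mean of a
convex function.

We also replace each $a^i$ by the pair $a^i,-a^i$, each with weight $\pi_i/2$, and
keep the notation $a^i,\pi_i,N$ for the new family. It carries an involution
$i\mapsto i^*$ with $a^{i^*}=-a^i$ and $\pi_{i^*}=\pi_i$. Put
$$
W(z)=\frac1\beta\log\sum_i\pi_ie^{\beta\langle a^i,z\rangle}.
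$$
We have shown that the left-hand side of \eqref{mainineq} is at most
$2\beta\sigma+\log2+\beta\,\E W(Z)$. Since $\Lambda\ge\log2$, Theorem \ref{main}
will follow from
\begin{equation}\label{goal}
\E W(Z)\le C\beta\tau^2(\log M)^4+C\tau(\log M)^2 .
\end{equation}

\subsection{The cost of the perturbation}

For a probability vector $p$ on $\{1,\ldots,N\}$, let $a(p)=\sum_ip_ia^i$, with
coordinates $a_l(p)$, $1\le l\le M$. Define the concave function
$$
F_z(p)=\langle a(p),z\rangle-\beta^{-1}\KL(p|\pi).
$$
By \eqref{gibbs}, $W(z)=\max_pF_z(p)$. Our aim is to restrict this maximum, at
small cost, to those $p$ for which $\|a(p)\|_\infty$ is small. For $\lambda\ge1$
and $R\ge M$, put
$$
S_\lambda(p)=\sum_{l=1}^M\cosh\big(2\lambda a_l(p)\big),\qquad
\Pp(\lambda,R)=\{p:S_\lambda(p)\le R\},
$$
$$
W_{\lambda,R}(z)=\max_{p\in\Pp(\lambda,R)}F_z(p).
$$
The set $\Pp(\lambda,R)$ is compact, convex and invariant under the involution. It
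contains $\pi$, because $a(\pi)=0$. Its elements satisfy
\begin{equation}\label{slope}
\|a(p)\|_\infty\le r(\lambda,R):=\frac{\log2R}{2\lambda},
\end{equation}
so $W_{\lambda,R}$ is $r(\lambda,R)$-admissible.

A perturbation linear in $a(p)$ would only reduce the Euclidean norm of $a(p)$. To
reduce its largest coordinates we use instead the vector $\psi(p)\in\R^M$ defined
by $\psi_l(p)=\sinh(\lambda a_l(p))$. For $t>0$ and $g\in\R^M$, let
$$
U_t(z,g)=\max_{p\in\Pp(\lambda,R)}\big(F_z(p)+t\langle g,\psi(p)\rangle\big).
$$
From now on $G$ is a standard Gaussian vector in $\R^M$, independent of $Z$.

\begin{lemma}\label{cost}
For every $z\in V$ and $t>0$,
$$
W_{\lambda,R}(z)\le\E U_t(z,G)\le W_{\lambda,R}(z)+\frac e2\,\beta\lambda^2t^2R .
$$
\end{lemma}

\begin{proof}
Let $\hat p$ maximize $F_z$ on $\Pp(\lambda,R)$. Taking $p=\hat p$ in the
definition of $U_t$ gives the lower bound.

Up to an additive constant, $-\beta F_z(p)$ is the relative entropy of $p$ with
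respect to the probability vector proportional to
$\pi_ie^{\beta\langle a^i,z\rangle}$. Csisz\'ar's inequality for the minimizer of
relative entropy on a convex set \cite[Theorem 2.2]{cs} thus reads
\begin{equation}\label{pyth}
F_z(p)\le W_{\lambda,R}(z)-\beta^{-1}\KL(p|\hat p),\qquad p\in\Pp(\lambda,R).
\end{equation}

We next write $\psi(p)$ as an expectation. Under a law $P_p$, let
$n_1,\ldots,n_N$ be independent Poisson variables with means $\lambda^2p_i$. Then
$\KL(P_p|P_{\hat p})=\lambda^2\KL(p|\hat p)$. Put
$$
\xi_l^\pm=\prod_i\big(1\pm a^i_l/\lambda\big)^{n_i},\qquad
\xi_l=\tfrac12(\xi_l^+-\xi_l^-).
$$
The identity $\int\prod_i(1+y_i)^{n_i}dP_p=\exp(\lambda^2\sum_ip_iy_i)$ and the
bound $|a^i_l|\le1$ give
$$
\int\xi_l^\pm\,dP_p=e^{\pm\lambda a_l(p)},\qquad
\int(\xi_l^\pm)^2\,dP_p\le e^{1\pm2\lambda a_l(p)} .
$$
Therefore $\int\xi\,dP_p=\psi(p)$ and $\int|\xi|^2dP_p\le eS_\lambda(p)$.

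Let $\gamma=t\beta\lambda^2$ and
$$
\Xi(g)=\log\int\exp\big(\gamma\langle g,\xi\rangle-\tfrac12\gamma^2|\xi|^2\big)\,dP_{\hat p}.
$$
This function does not depend on $p$. By Jensen's inequality and Fubini's theorem,
$\E\,\Xi(G)\le0$. For every $p\in\Pp(\lambda,R)$ and every $g$, formula
\eqref{gibbs} gives
$$
\gamma\langle g,\psi(p)\rangle-\tfrac e2\gamma^2R\le\lambda^2\KL(p|\hat p)+\Xi(g).
$$
Divide by $\beta\lambda^2$ and combine with \eqref{pyth} to obtain
$$
U_t(z,g)\le W_{\lambda,R}(z)+\frac e2\,\beta\lambda^2t^2R+\frac{\Xi(g)}{\beta\lambda^2}.
$$
Taking the expectation over $g$ finishes the proof.
\end{proof}

\subsection{Halving the constraint}

We need an elementary inequality, which is proved in the Appendix.

\begin{lemma}\label{cosh}
There is a universal constant $c_0\ge12$ such that every bounded real random
variable $Y$ satisfies
$$
\cosh(2\E Y)\le\tfrac14\E\cosh(2Y)+c_0(\E\sinh Y)^2+c_0 .
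$$
\end{lemma}

Put $R_0=8c_0M$.

\begin{lemma}\label{halving}
For $\lambda\ge1$ and $R\ge R_0$,
$$
\E W_{\lambda,R}(Z)\le\E W_{\lambda,R/2}(Z)+C\beta\tau^2(\log2R)^2
+C\tau\,\frac{\log2R}{\lambda}.
$$
\end{lemma}

\begin{proof}
Let $r=r(\lambda,R)$, define $s>0$ by $s^2=32c_0\tau^2r^2/R$, and put
$$
\chi(z)=s^{-1}\E[G\,U_s(z,G)] .
$$
The involution changes the signs of $a(p)$ and $\psi(p)$ and preserves
$\KL(p|\pi)$. Hence $U_s(-z,-g)=U_s(z,g)$, the function $\chi$ is odd, and
$\E\chi(Z)=0$. For each $g$ the function $U_s(\cdot,g)$ is $r$-admissible, by
\eqref{slope}. Lemma \ref{bessel}(a) and \eqref{V} give
$\E|\chi(Z)|^2\le\tau^2r^2/s^2=R/(32c_0)$. So the set
$$
A=\{z:|\chi(z)|^2\le R/(8c_0)\}
$$
satisfies $\proba(Z\in A)\ge3/4$.

Fix $z\in A$, and choose measurably a maximizer $p(g)$ in the definition of
$U_s(z,g)$, for instance the lexicographically smallest one. The function
$U_s(z,\cdot)$ is convex and Lipschitz, and $s\psi(p(g))$ is a subgradient at $g$.
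It is therefore the gradient for almost every $g$, and Gaussian integration by
parts yields
$$
\chi(z)=\E\psi(p(G)).
$$
Let $\bar p=\E p(G)$. Apply Lemma \ref{cosh} to $Y=\lambda a_l(p(G))$ and sum over
$l$:
$$
S_\lambda(\bar p)\le\tfrac14\E S_\lambda(p(G))+c_0|\chi(z)|^2+c_0M
\le\frac R4+\frac R8+\frac R8 .
$$
Thus $\bar p\in\Pp(\lambda,R/2)$.

It remains to see that $\bar p$ is nearly optimal. We have
\begin{eqnarray*}
U_s(z,g)&=&F_z(p(g))+s\langle g,\psi(p(g))\rangle,\\
U_{2s}(z,g)&\ge&F_z(p(g))+2s\langle g,\psi(p(g))\rangle,
\end{eqnarray*}
so that $F_z(p(g))\ge2U_s(z,g)-U_{2s}(z,g)$. The concavity of $F_z$ and the two
bounds of Lemma \ref{cost} now give
$$
W_{\lambda,R/2}(z)\ge F_z(\bar p)\ge\E F_z(p(G))\ge W_{\lambda,R}(z)-\eta,
$$
where
$$
\eta=2e\beta\lambda^2s^2R=16e\,c_0\,\beta\tau^2(\log2R)^2 .
$$

Consequently $W_{\lambda,R}(Z)-W_{\lambda,R/2}(Z)\le\eta$ with probability at least
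$3/4$. Both functions are $r$-admissible, so by \eqref{V} their difference has
standard deviation at most $2\tau r$. By Lemma \ref{bessel}(b), its mean is at most
$\eta+\frac52\tau r$.
\end{proof}

\subsection{End of the proof}

Since $S_1(p)\le M\cosh2\le R_0$ for every $p$, we have $W=W_{1,R_0}$. The
inequality $\cosh2y\le2\cosh^2y$ gives $S_{2\lambda}\le2S_\lambda^2$. Therefore
$$
\Pp(\lambda,R_0)\subset\Pp(2\lambda,2^bR_0),\qquad
b=\lceil\log_2(2R_0)\rceil\le C\log M .
$$
Apply Lemma \ref{halving}, with $2\lambda$ in place of $\lambda$, to the $b$ values
$R=2^bR_0,\ldots,2R_0$. For all of them $\log2R\le C\log M$, so
$$
\E W_{\lambda,R_0}(Z)\le\E W_{2\lambda,R_0}(Z)+C\beta\tau^2(\log M)^3
+C\tau\lambda^{-1}(\log M)^2 .
$$
Let $\nu=\lceil\frac12\log_2M\rceil$ and sum over $\lambda=1,2,4,\ldots,2^{\nu-1}$:
\begin{equation}\label{almost}
\E W(Z)\le\E W_{2^\nu,R_0}(Z)+C\beta\tau^2(\log M)^4+C\tau(\log M)^2 .
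\end{equation}

The slopes that remain satisfy $\|a\|_\infty\le r$, where
$r=r(2^\nu,R_0)\le CM^{-1/2}\log M$. Let $\Gamma$ be the covariance matrix of $Z$.
Almost surely $Z$ lies in the range of $\Gamma$, on which $\Gamma^{-1/2}$ is
defined. For $a\in V$ with $\|a\|_\infty\le r$, inequality \eqref{V} applied to a
linear function gives $\langle a,\Gamma a\rangle\le\tau^2r^2$. Hence
$\langle a,Z\rangle\le\tau r|\Gamma^{-1/2}Z|$ for all such $a$ simultaneously.
Since $\KL\ge0$ and $\E|\Gamma^{-1/2}Z|^2\le M$, we get
$$
\E W_{2^\nu,R_0}(Z)\le\tau r\sqrt M\le C\tau\log M .
$$
Together with \eqref{almost}, this proves \eqref{goal} and Theorem \ref{main}. \qed

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{cosh}]
By symmetry we may assume $t=\E Y\ge0$, and it suffices to bound $e^{2t}$. Put
$Q=\E\cosh(2Y)\ge1$ and $\theta=\proba(Y<0)<1$. Note that $\E e^{\pm2Y}\le2Q$.

If $\theta\le1/24$, the inequalities of Jensen and Cauchy--Schwarz give
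$$
e^t\le\E e^Y=\E e^{-Y}+2\E\sinh Y\le1+\sqrt{2\theta Q}+2|\E\sinh Y| .
$$
Hence $e^{2t}\le3+Q/4+12(\E\sinh Y)^2$.

If $\theta>1/24$, use $t\le(1-\theta)\E(Y\,|\,Y\ge0)$ and Jensen's inequality for
the conditional law:
$$
e^{2t}\le\Big(\frac{2Q}{1-\theta}\Big)^{1-\theta}\le2(2Q)^{23/24}\le\frac Q4+c_0,
$$
provided that $c_0$ is large enough.
\end{proof}

\begin{proof}[Proof of Proposition \ref{examples}]
(i) We use the quotient of the discrete cube by the dual of a good code, whose
strong Poincar\'e inequality was exploited by Khot and Naor \cite{kn}. By
Gallager's theorem \cite{ga}, there is $\delta>0$ with the following property. For
infinitely many $b$ there is a $(b/2)\times b$ matrix over $\mathbb F_2$, with
three ones per column and six per row, whose non-zero kernel vectors all have at
least $\delta b$ ones. Let $\mathcal C\subset\mathbb F_2^b$ be its row space, so
that $|\mathcal C|\le2^{b/2}$ and $\mathcal C^\perp$ is the kernel. Put $n=b^2$ and
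$$
X=(\theta+\zeta_1,\ldots,\theta+\zeta_b),
$$
where $\theta$ is uniform on $\mathbb F_2^b$, the $\zeta_l$ are uniform on
$\mathcal C$, and all are independent.

Let $K$ have Lipschitz constant $L_{l,j}$ in the $j$-th variable of the $l$-th
block. Each $\zeta_l$ can be written as a combination of the rows with independent
fair coefficients. The Efron--Stein inequality for these coefficients gives
$$
\var(K(X)\,|\,\theta)\le\frac14\sum_l\sum_{\textup{rows}}
\Big(\sum_{j\in\textup{row}}L_{l,j}\Big)^2\le\frac92\sum_{l,j}L_{l,j}^2 .
$$
The function $f(\theta)=\E(K(X)\,|\,\theta)$ is invariant under translation by
$\mathcal C$. Its Fourier--Walsh coefficients $\hat f(S)$ thus vanish outside
$\mathcal C^\perp$, and
$$
\var f\le\frac1{\delta b}\sum_S|S|\hat f(S)^2
\le\frac1{4\delta b}\sum_j\Big(\sum_lL_{l,j}\Big)^2
\le\frac1{4\delta}\sum_{l,j}L_{l,j}^2 .
$$
So \eqref{devroye} holds with $D=9/2+1/(4\delta)$.

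For $y\in\mathbb F_2^b$ let $K_y(z)=-\sum_l\dist(z^{(l)},y+\mathcal C)$, where
$z^{(l)}$ is the $l$-th block of $z$ and $\dist$ is the Hamming distance. These
$2^b$ observables have $\lip_j\le1$ and the common mean
$-b\,\E\dist(\theta,\mathcal C)$, while $K_\theta(X)=0$. By Hoeffding's inequality,
$$
\proba\big(\dist(\theta,\mathcal C)\le b/20\big)\le2^{b/2}e^{-2(9/20)^2b}\le e^{-b/20}.
$$
Hence $\E\max_y\tK_y\ge cb^2$, as claimed.

\medskip

(ii) Let $N\ge2$ be a power of $2$, let $n=N^4$, and let
$h_1,\ldots,h_N\in\{-1,1\}^n$ be orthogonal columns of a Hadamard matrix. Let
$Y=(Y_1,\ldots,Y_N)$ have independent coordinates with density $\frac12e^{-|y|}$.
Its Poincar\'e constant is $4$ \cite{bl}, so every $1$-Lipschitz function of $Y$
has variance at most $4$. Let $Y_i'$ be the nearest point to $Y_i$ in $[-N,N]$, and
put
$$
X=\frac12\Big((1,\ldots,1)+n^{-1/2}\sum_iY_i'h_i\Big)\in[0,1]^n .
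$$
The map $Y\mapsto X$ is $\frac12$-Lipschitz for the Euclidean norms, and an
observable $K$ has Euclidean Lipschitz constant at most
$(\sum_j\lip_j(K)^2)^{1/2}$. Thus \eqref{devroye} holds with $D=1$. For
$K_i(z)=\langle h_i,z\rangle$ we have $\tK_i=\frac12\sqrt n\,Y_i'$. With
probability at least $1-1/e$, some $|Y_i'|$ is at least $\log N$. Therefore
$\E\max_i|\tK_i|\ge c\sqrt n\log N$, which gives the claim since $\log n=4\log N$.

\medskip

(iii) The vector $Y$ of part (ii), taken in any dimension $m\ge2$, satisfies the
hypothesis of Theorem \ref{euclid} with $\sigma=2$. We have
$\E\|Y\|_\infty\ge c\log m$, whereas $\E\|G\|_\infty\le\sqrt{2\log2m}$.
\end{proof}

\end{document}
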